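\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage,times}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cH}{\mathcal{H}_\ell}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\allowdisplaybreaks

\title{Helmholtz Problems with Large Wavenumbers in Trapping Media of Any Finite Smoothness Are as Hard as Polynomially Conditioned Dense Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two-level Schwarz methods for the Helmholtz equation with wavenumber $k$ in dimension $d=2,3$ leave a coarse problem with about $k^d$ unknowns. We identify an obstruction to solving it at nearly linear cost, which persists in media of any prescribed finite smoothness $C^s$. Every dense matrix of order $k^{d/2-\eps}$ with polynomially bounded condition number can be written into a $k$-dependent perturbation of Maxwell's fish-eye lens. The perturbation tends to zero in $C^s$, and the solution of the linear system can be read from the wave field. The media are lossless and trapping, the wavenumbers are resonant, and the stability constant is a power of $k$ whose exponent grows with $s$.

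The encoding has nearly linear cost. Hence any algorithm that solves these Helmholtz problems to a fixed relative accuracy in $O(k^\alpha)$ arithmetic operations, $\alpha\ge d$, yields a randomized algorithm for polynomially conditioned dense $n\times n$ systems with $O(n^{2\alpha/d+\eps})$ operations. This holds for every discretization. In particular, a nearly linear Helmholtz solver for this class would give a nearly quadratic dense solver. On a disc, nested dissection has the optimal exponent for the class, unless such dense systems can be solved with a smaller exponent than that of matrix multiplication.
\end{abstract}

\noindent\textbf{AMS subject classifications:} 65N55, 65F08, 65Y20, 35J05

\noindent\textbf{Key words:} Helmholtz equation, large wavenumber, coarse problem, computational complexity, trapping

\section{Introduction}

A time-harmonic wave with wavenumber $k$ in a bounded domain of $\mathbb{R}^d$ is described by about $k^d$ numbers. Much of the work on Helmholtz solvers aims to compute these numbers in a heterogeneous medium with a comparable number of operations. Sweeping methods come close to this cost in experiments with smooth media, and they deteriorate in the presence of cavities \cite{EY,ZD}. Lower bounds on the separation rank of the Green's function \cite{EZ} limit one family of fast methods, but say nothing about other algorithms.

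Two-level Schwarz methods appear to be less sensitive. Fu, Gong, Li and Wang \cite{FGLW} combine local impedance solves with an edge multiscale coarse space. They establish a $k$-uniform contraction for constant coefficients and report good performance in heterogeneous media. Related results hold for a modified edge multiscale space \cite{FGLL}, for other multiscale and spectral spaces \cite{HL,LXZZ,MASZ}, and for piecewise polynomials \cite{GS,GST}. The theories in \cite{MASZ,GS,GST} admit trapping, provided that the solution operator is bounded by a power of $k$. In these methods the coarse space carries the propagation. With subdomains of the size of a wavelength it has at least about $k^d$ unknowns; see the discussion in \cite{XYGGZ}.

The conclusion of \cite{FGLW} therefore asks whether the coarse problems admit scalable solvers. One may hope that smooth coefficients and a polynomial stability bound, which suffice for robust iteration counts, also suffice for nearly linear total work. Unconditional superlinear lower bounds for general algorithms are out of reach, but the problem can be compared with dense linear systems. For general dense systems of order $n$, the fastest known algorithms take $n^{\omega+o(1)}$ operations, where $\omega$ is the exponent of matrix multiplication \cite{Kelner}. Here $\omega<2.372$, and the preprint \cite{OAI} gives $\omega\le 9/4$. The true complexity is a well-known open problem \cite{DEM,BV}.

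In this work we prove that, under polynomial stability, no finite amount of smoothness makes the Helmholtz problem easier than dense linear systems with the same amount of data. Theorem \ref{thm:main} states that, for $d=2,3$ and every $s$,
\[
\begin{array}{c}\text{cost }k^{\alpha}\text{ for $C^s$ media with}\\ \text{stability constant }k^{s+O(1)}\end{array}
\quad\Longrightarrow\quad
\begin{array}{c}\text{cost }n^{2\alpha/d+\eps}\text{ for dense systems with}\\ \text{condition number }n^{O(1)}.\end{array}
\]
Costs are counted in arithmetic operations, and the reduction is randomized. The solver needs to reach only a relative error of $1/2$, and only for media that converge in $C^s$ to one analytic radial profile. Corollary \ref{cor:coarse} applies this to the coarse solver of a hybrid Schwarz method with high-order elements on a ball. The hard media depend on $k$ and are strongly trapping. The result therefore does not concern nontrapping problems, including the constant-coefficient problem analyzed in \cite{FGLW}.

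The proof has three steps. The fish-eye lens is conformal to a round sphere, whose eigenvalues have multiplicity of order $k^{d-1}$. Proposition \ref{prop:red} reduces the impedance problem for a perturbed lens to a matrix on the trapped part of one eigenspace, although the rest of that eigenspace leaks through the boundary. Theorem \ref{thm:real} then writes an arbitrary matrix with $k^{d-O(\eps)}$ entries into this reduced matrix. Finally, Lemma \ref{lem:cost} evaluates the resulting medium at nearly linear cost.

Hardness of structured linear systems through fast reductions goes back to Kyng and Zhang \cite{KZ}. The closest result for waves is that of Augenstein \cite{Aug}, who shows that Maxwell's equations are universal for sparse linear algebra. Structures designed to solve linear equations also appear in \cite{EEE}. We are not aware of a result of this type for coefficients bounded in $C^s$ uniformly in $k$. Several ingredients are classical: the geometry of the fish-eye \cite{Lun}, the compression of a potential to an eigenspace of the sphere \cite{Wei}, and the storage of a matrix as a superposition of gratings. The use of $k^{3/2}$ input and output waves to avoid cross talk in three dimensions has a counterpart in volume holography \cite{LGP}.

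Section \ref{sec:prep} defines the problem and the solvers. Section \ref{sec:red} contains the reduction to an eigenspace, Section \ref{sec:medium} constructs the medium, and Section \ref{sec:cost} proves the complexity statements. The notation $a\lesssim b$ allows a constant depending on $\Omega$, on the fixed exponents and on orders of differentiation, but not on $k$ or on the linear system. We write $a\simeq b$ for two-sided bounds. A quantity is \emph{negligible} if it is $O(k^{-N})$ for every $N$. Throughout, $k$ is sufficiently large.

\section{The Helmholtz equation and its solvers}\label{sec:prep}

Let $\Omega\subset\mathbb{R}^d$, $d=2,3$, be a bounded convex open set containing the closed unit ball. For a real coefficient $\rho$, consider
\begin{equation}\label{eq:helm}
-\Delta u-k^2\rho u=f\quad\text{in }\Omega,\qquad \partial_nu+\ii ku=0\quad\text{on }\partial\Omega .
\end{equation}
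The weak solution lies in $V=H^1(\Omega)$, normed by $\|v\|_V^2=\|\nabla v\|_{L^2(\Omega)}^2+k^2\|v\|_{L^2(\Omega)}^2$, and satisfies
\[
a(u,v):=\int_\Omega\big(\nabla u\cdot\nabla\bar v-k^2\rho u\bar v\big)+\ii k\int_{\partial\Omega}u\bar v=\int_\Omega f\bar v,\qquad\forall v\in V.
\]
By G\aa rding's inequality, uniqueness implies existence. The fish-eye lens and its inner product are
\[
\rho_0(x)=\frac{4}{(1+|x|^2)^2},\qquad \langle u,v\rangle=\int_{\mathbb{R}^d}\rho_0u\bar v,\qquad \|u\|^2=\langle u,u\rangle .
\]
Functions given on $\Omega$ are extended by zero. For them, $\|\cdot\|$ is equivalent to the $L^2(\Omega)$ norm.

\begin{definition}[Admissible problems]\label{def:adm}
Let $N\ge s\ge1$ be integers and $\tau>0$. The triple $(k,\rho,f)$ is \emph{$(s,\tau,N)$-admissible} if the following hold.
\begin{enumerate}
\item For $|\beta|\le N$, we have $\|\partial^\beta(\rho-\rho_0)\|_{L^\infty(\Omega)}\le k^{|\beta|-s}$ and $\|\partial^\beta f\|_{L^\infty(\Omega)}\le k^{|\beta|}$.
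\item The solution operator of \eqref{eq:helm} has norm at most $k^\tau$ on $L^2(\Omega)$, and the solution with source $f$ satisfies $\|u\|\ge k^{-\tau}$.
\end{enumerate}
\end{definition}

Thus the media are bounded in $C^s$, and the data have no structure below the wavelength. We count arithmetic operations, square roots and comparisons of real numbers, and allow uniform random numbers. Elementary functions can then be evaluated to polynomial accuracy at polylogarithmic cost.

\begin{definition}[Solvers]\label{def:solver}
An \emph{$(s,\tau)$-solver with exponent $\alpha\ge d$} is an algorithm with the following property for some $N$. Given an $(s,\tau,N)$-admissible problem, it may request point values of $\rho$ and $f$ with error at most $k^{-N}$. After $O(k^\alpha)$ operations it returns a function $\tilde u$ on $\Omega$ with
\[
\|\tilde u-u\|\le\tfrac12\|u\|,
\]
in a form that can be evaluated at $k^d$ given points with $O(k^\alpha)$ further operations.
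\end{definition}

\begin{remark}
A solver for all polynomially stable $C^s$ problems is in particular a solver for this class. We will take $\tau=s+O(1)$, and such growth is necessary for the class to carry information. Indeed, if $\tau<s-2$, a Neumann series shows that replacing $\rho$ by $\rho_0$ changes $u$ by $o(\|u\|)$.
\end{remark}

\section{Reduction to an eigenspace}\label{sec:red}

\subsection{The modes of the lens}

Stereographic projection identifies $(\mathbb{R}^d,\rho_0|dx|^2)$ with the unit sphere $\mathbb{S}^d$ minus a point. We identify a field $u$ on $\mathbb{R}^d$ with the function $\rho_0^{-(d-2)/4}u$ on $\mathbb{S}^d$. Then $\|\cdot\|$ is the $L^2(\mathbb{S}^d)$ norm. By conformal covariance, $L=-\rho_0^{-1}\Delta$ becomes $-\Delta_{\mathbb{S}^d}+d(d-2)/4$. For a large even integer $\ell$ we take
\begin{equation}\label{eq:k}
k^2=(\ell+d/2)(\ell+d/2-1).
\end{equation}
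The kernel of $L-k^2$ is the space $\cH$ of spherical harmonics of degree $\ell$, and $\dim\cH\simeq\ell^{d-1}$. Let $P$ be the orthogonal projection onto $\cH$.

Define the latitude $t$ by $\sin t=(|x|^2-1)/(|x|^2+1)$. Let $\theta$ be the azimuth of $x$ and, for $d=3$, let $t'$ be the latitude of $x/|x|\in\mathbb{S}^2$. For $\mu\ge0$ and $\nu-\mu-\frac12\in\mathbb{N}_0$, the equation
\begin{equation}\label{eq:ode}
\psi''+\Big(\nu^2-\frac{\mu^2-1/4}{\cos^2t}\Big)\psi=0
\end{equation}
has a real solution $\psi_{\nu,\mu}$ equal to $\cos^{\mu+1/2}t$ times a Gegenbauer polynomial in $\sin t$ of degree $\nu-\mu-\frac12$. We normalize it in $L^2(-\pi/2,\pi/2)$. It is even when this degree is even. An orthonormal basis of $\cH$ is
\begin{equation}\label{eq:basis}
\begin{aligned}
\varphi_m&=\frac{\psi_{\ell+1/2,|m|}(t)}{\sqrt{2\pi\cos t}}e^{\ii m\theta},&&|m|\le\ell,&&d=2,\\
\varphi_{j,m}&=\frac{\psi_{\ell+1,j+1/2}(t)}{\cos t}\,\frac{\psi_{j+1/2,|m|}(t')}{\sqrt{2\pi\cos t'}}e^{\ii m\theta},&&|m|\le j\le\ell,&&d=3.
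\end{aligned}
\end{equation}
For $\eps_0>0$, the \emph{trapped space} $\cT$ is spanned by the modes with $j\ge(1-\eps_0)\ell$, where $j$ stands for $|m|$ if $d=2$. Fix $r_0>1$ with $\overline{B}_{r_0}\subset\Omega$, and write $\|y\|_{\rm ext}=\|1_{\mathbb{R}^d\setminus\Omega}\,y\|$.

\begin{lemma}\label{lem:modes}
Every $y\in\cH$ satisfies
\begin{equation}\label{eq:markov}
\|\partial_ny\|_{L^2(\partial\Omega)}+k\|y\|_{L^2(\partial\Omega)}\lesssim k^8\|y\|_{\rm ext}.
\end{equation}
Moreover, there are $\eps_0\in(0,\frac14)$ and $c>0$ such that
\begin{equation}\label{eq:trap}
\|1_{|x|\ge r_0}\,y\|+\|y\|_{W^{1,\infty}(\Omega\setminus B_{r_0})}\lesssim e^{-c\ell}\|y\|,\qquad\forall y\in\cT.
\end{equation}
\end{lemma}

\begin{proof}
On $\mathbb{R}^d$ we have $y=(1+|x|^2)^{1-d/2-\ell}p(x)$ with $\deg p\le2\ell$. The first factor varies by a bounded ratio on any cube $C$ of side $1/\ell$. For cubes in a fixed bounded set, the Nikolskii and Markov inequalities give
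\begin{equation}\label{eq:cube}
\ell\|y\|_{L^\infty(C)}+\|\nabla y\|_{L^\infty(C)}\lesssim\ell^{3+3d/2}\|y\|_{L^2(C)}.
\end{equation}
By convexity, each point of $\partial\Omega$ belongs to such a closed cube outside $\Omega$. This proves \eqref{eq:markov}.

Choose $a\in(0,\frac12)$ with $\sin t\ge2a$ for $|x|\ge r_0$. The $t$-dependent factor of a mode is $\cos^jt\,p(\sin t)$ with $\deg p=\ell-j$, and it is $O(\ell)$ by the addition theorem. Hence $|p|\lesssim\ell(1-a^2)^{-j/2}$ on $[-a,a]$. By Chebyshev's extremal inequality, the same bound multiplied by $(2/a)^{\ell-j}$ holds on $[-1,1]$. For $\sin t\ge 2a$, the factor is therefore bounded by a constant times
\[
\ell\Big(\frac{1-4a^2}{1-a^2}\Big)^{j/2}\Big(\frac2a\Big)^{\ell-j}.
\]
This is exponentially small if $\ell-j\le\eps_0\ell$ and $\eps_0$ is small. Summation over the modes bounds the first term of \eqref{eq:trap}. The second follows from \eqref{eq:cube} on cubes outside $B_{r_0}$.
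\end{proof}

\subsection{The perturbed lens}

Let $\cA\subset\cT$ be a subspace with orthogonal projection $\Pi$, and put $\Pi'=P-\Pi$. For a real function $Q$ on $\mathbb{S}^d$ and $\delta>0$, consider the medium
\begin{equation}\label{eq:rho}
\rho=\rho_0\,(1-k^{-2}\delta Q).
\end{equation}
The blocks of $PQP$ are $G_1=\Pi Q\Pi$ on $\cA$, $G_2=\Pi'Q\Pi'$ on the range of $\Pi'$, and $G_{21}=\Pi'Q\Pi$. The next result shows that $G_1$ determines the solution.

\begin{proposition}[Reduction to $\cA$]\label{prop:red}
Let $K\ge k^{10}$ and $\delta\le K^{-32}$, with $\delta^{-1}$ bounded by a fixed power of $k$. Assume
\begin{equation}\label{eq:hyp}
\|Q\|_{L^\infty}\le K^{12},\qquad\|G_1^{-1}\|\le K,\qquad G_2\ge I,\qquad\|G_2^{-1/2}G_{21}\|\le K^{-4}.
\end{equation}
Then \eqref{eq:helm} is well posed, and the solution with source $f=\rho_0F$ satisfies $\|u\|\lesssim K^3\delta^{-1}\|F\|$. If in addition $PF=\delta G_1y$ and $\|F\|\le\delta K^{12}\|y\|$ for some $y\in\cA$, then
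\begin{equation}\label{eq:close}
\|u-y\|\lesssim K^{-1}\|y\|.
\end{equation}
\end{proposition}

\begin{proof}
Let $u$ be a solution. For $z\in H^2(\mathbb{S}^d)$, Green's formula gives
\begin{equation}\label{eq:test}
\langle u,(L-k^2)z\rangle+\delta\langle Qu,z\rangle+\int_{\partial\Omega}u\,(\partial_n\bar z+\ii k\bar z)=\langle F,z\rangle .
\end{equation}
Split the zero extension as $u=y_1+y_2+w$, with $y_1=\Pi u$ and $y_2=\Pi'u$. Set $T=\|u\|_{L^2(\partial\Omega)}$ and
\[
Z^2=\|y_1\|^2+\|G_2^{1/2}y_2\|^2,\quad R=\frac{\|w\|+T}{\sqrt\delta},\quad
\Phi=\frac{\|\Pi F\|+\|G_2^{-1/2}\Pi'F\|}{\delta},\quad E=\frac{\|F\|}{\sqrt\delta}.
\]
We claim that
\begin{equation}\label{eq:apriori}
\|u\|\lesssim K^3(\Phi+E).
\end{equation}

The imaginary part of $a(u,u)=\langle F,u\rangle$ gives $T^2\le\delta\Phi Z+\|F\|\|w\|$. In \eqref{eq:test} take $z=(L-k^2)^{-1}w\perp\cH$. The spectral gap gives $\|z\|\lesssim k^{-1}\|w\|$ and $\|z\|_{H^2}\lesssim k\|w\|$, so that
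\[
\|w\|\le K\big(\|F\|+\delta K^{12}(Z+\|w\|)+T\big).
\]
We insert the bound for $T$ and absorb the terms in $\|w\|$. Since $\sqrt\delta K^{12}\le K^{-4}$, this yields
\begin{equation}\label{eq:R}
R^2\lesssim K^4E^2+K^{-6}Z^2+K^2\Phi Z.
\end{equation}

Next take unit vectors $z\in\cA$ in \eqref{eq:test}. The first term vanishes, and the boundary term is at most $\delta T$ by Lemma \ref{lem:modes}. Since $\|G_{21}^*y_2\|\le K^{-4}Z$,
\begin{equation}\label{eq:y1}
\|y_1\|\le K\big(\Phi+K^{-4}Z+K^{12}\|w\|+T\big)\le K\Phi+K^{-3}Z+R.
\end{equation}
Finally take $z=y_2$. Outside $\Omega$ we have $y_2=-w-y_1$, so $\|y_2\|_{\rm ext}\le\|w\|+\delta Z$. By \eqref{eq:markov}, the boundary term is at most $KT(\|w\|+\delta Z)$. After division by $\delta$,
\begin{equation}\label{eq:y2}
\|G_2^{1/2}y_2\|^2\le K^{-4}Z^2+K^{-4}RZ+\Phi Z+KR^2+K\sqrt\delta RZ.
\end{equation}
Together, \eqref{eq:R}--\eqref{eq:y2} give
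\[
Z^2\lesssim K^2\Phi^2+K^5E^2+K^3\Phi Z+K^{-4}Z^2.
\]
Thus $Z\lesssim K^3(\Phi+E)$. With $\|u\|\le Z+\sqrt\delta R$ and \eqref{eq:R}, we obtain \eqref{eq:apriori}. Well-posedness and the stability bound follow.

For \eqref{eq:close}, take $\zeta\in C_c^\infty(\Omega)$ equal to one on $B_{r_0}$. By \eqref{eq:trap}, the function $u-\zeta y$ solves \eqref{eq:helm} with $F$ replaced by $F-\delta Qy$, up to an exponentially small term. We have $\Pi(F-\delta Qy)=0$ and $\Pi'(F-\delta Qy)=-\delta G_{21}y$. For this source, \eqref{eq:hyp} gives $\Phi+E\lesssim K^{-4}\|y\|$. Now apply \eqref{eq:apriori} and \eqref{eq:trap}.
\end{proof}

In three dimensions, $\cH$ has of order $k^4$ pairs of modes, whereas the medium has only about $k^3$ parameters. We will use a radial perturbation to move most modes out of resonance while leaving the others exactly in place.

\begin{lemma}[Radial selection]\label{lem:select}
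Let $d=3$, $J\subset\{0,\dots,\ell\}$ and $\cA=\operatorname{span}\{\varphi_{j,m}:j\in J,\ |m|\le j\}$. There is a real polynomial $q_0$ in $\sin t$ of degree at most $2\ell$ with $Pq_0P=\Pi'$ and $\|q_0\|_{L^\infty}\lesssim\ell^3$. It can be computed in $O(\ell^3)$ operations.
\end{lemma}

\begin{proof}
Identify $\mathbb{S}^3$ with $SU(2)$, so that functions of $t$ are class functions, and use the Haar probability measure. Let $\pi_i$ be the irreducible representation of dimension $i+1$. The entries of $\sqrt{\ell+1}\,\pi_\ell$ form an orthonormal basis of $\cH$. In this basis, the entries of $PqP$ are a rearrangement of those of $(\ell+1)\int q\,\pi_\ell\otimes\bar\pi_\ell$. Take $q=\sum_{i=0}^\ell c_i\operatorname{tr}\pi_{2i}$ with $c\in\mathbb{R}^{\ell+1}$. Since $\pi_\ell\otimes\bar\pi_\ell\cong\bigoplus_{i=0}^\ell\pi_{2i}$, Schur orthogonality gives
\[
\|PqP\|_{\rm HS}^2=(\ell+1)^2\sum_{i=0}^\ell\frac{c_i^2}{2i+1}\ge|c|^2.
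\]
In the basis \eqref{eq:basis}, $PqP$ is diagonal, with the $\ell+1$ values $\int q\,\psi_{\ell+1,j+1/2}^2\,dt$. The map from $c$ to these values is injective, hence bijective. Prescribe $0$ for $j\in J$ and $1$ otherwise. Then $|c|\le\ell+1$, and $|\operatorname{tr}\pi_{2i}|\le2i+1$ bounds $q_0$. The entries of the linear system for $c$ are integrals of trigonometric polynomials of degree $O(\ell)$. The trapezoidal rule and Gaussian elimination give the stated cost.
\end{proof}

\section{Construction of the medium}\label{sec:medium}

\subsection{Gratings in one variable}

Fix $1-\eps_0/2<\sigma_1<\sigma_2<\sigma_3<1$. Choose $t_0\in(0,\frac12)$ such that $|\cos t|>\sigma_3$ for complex $|t|\le2t_0$. Let $\chi(t)=\exp(-1/(t_0^2-t^2))$ for $|t|<t_0$, and $\chi=0$ elsewhere. We call $e=(\nu,\mu)$ \emph{regular} if
\[
\ell/2\le\nu\le2\ell,\qquad 1/2\le\mu/\nu\le\sigma_3,\qquad \nu-\mu-\tfrac12\in2\mathbb{N}_0 .
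\]
Its phase is
\[
S_e(t)=\int_0^t\big(\nu^2-\mu^2\sec^2\vartheta\big)^{1/2}\,d\vartheta,\qquad|t|\le t_0 .
\]
The phase is analytic and homogeneous of degree one in $(\nu,\mu)$, and $S_e'\simeq\ell$.

\begin{lemma}\label{lem:wkb}
For regular $e$ we have $\ell^{-1}\lesssim|\psi_e(0)|\lesssim1$. For every $N$ there is an amplitude $A_e=(S_e'(0)/S_e')^{1/2}+O(\ell^{-1})$, with uniformly bounded derivatives of each order, such that
\begin{equation}\label{eq:wkb}
\psi_e(t)=\psi_e(0)\Big(\operatorname{Re}\big(A_e(t)e^{\ii S_e(t)}\big)+O(\ell^{-N})\Big),\qquad|t|\le t_0 .
\end{equation}
\end{lemma}

\begin{proof}
Equation \eqref{eq:ode} has no turning point on $[-t_0,t_0]$, uniformly in $e$, and $\psi_e$ is even. Formula \eqref{eq:wkb} is thus the Liouville--Green expansion of the even solution \cite[Chapter 10]{Olver}. With the normalization of $\psi_e$, it gives $|\psi_e(0)|\lesssim1$.

Let $W(t)$ be the coefficient of $\psi$ in \eqref{eq:ode}. It decreases on $(0,\pi/2)$, and hence so does $\psi_e'^2+W\psi_e^2$. Therefore $|\psi_e'|\le\nu|\psi_e(0)|$ where $W\ge0$. Where $W\le0$, the function $\psi_e^2$ is convex and vanishes at $\pi/2$. It follows that $1\lesssim\max|\psi_e|\lesssim\ell|\psi_e(0)|$.
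\end{proof}

We will repeatedly use the following consequence of integration by parts. If $A$ has uniformly bounded derivatives and $\Delta\ge\ell^\eps$, then
\begin{equation}\label{eq:nonstat}
|\Psi'|\gtrsim\Delta\ \text{ and }\ |\Psi^{(i)}|\lesssim\Delta\ \ (i\ge1)
\quad\Longrightarrow\quad\int\chi Ae^{\ii\Psi}\,dt\ \text{ is negligible}.
\end{equation}
For regular $e,e'$, define the grating
\[
H_{e,e'}=\gamma_{e,e'}^{-1}\,\chi\cos(S_e+S_{e'}),\qquad
\gamma_{e,e'}=\int\chi\cos(S_e+S_{e'})\,\psi_e\psi_{e'}\,dt .
\]
By \eqref{eq:wkb} and \eqref{eq:nonstat},
\begin{equation}\label{eq:gamma}
\gamma_{e,e'}=\psi_e(0)\psi_{e'}(0)\Big(\frac14\operatorname{Re}\int\chi A_eA_{e'}\,dt+O(\ell^{-N})\Big),
\qquad\text{so}\quad|\gamma_{e,e'}|\gtrsim\ell^{-2}.
\end{equation}
By definition, $\int H_{e,e'}\psi_e\psi_{e'}\,dt=1$.

\subsection{Encoding a matrix}

Fix $\eps\in(0,\frac18)$, and put $D=2\lceil\ell^\eps\rceil$ and $w=\lfloor\ell^{1/2}/D^2\rfloor$. For $i=1,2$, let $m_i=2\lceil\sigma_i^{d-1}\ell/2\rceil$ and $j_i=2\lceil\sigma_i\ell/2\rceil$. With $a$ running through the integers, set
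\[
I_i=\{m_i+Da:0\le a<\ell/D^2\},\quad J_1=\{j_1+Da:0\le a<w\},\quad J_2=\{j_2+D^2wa:0\le a<w\}.
\]
These sets consist of even integers and have diameter $o(\ell)$. Rows and columns are indexed by the modes
\[
\cI_1=I_1,\quad\cI_2=-I_2\quad(d=2),\qquad\quad\cI_1=J_1\times I_1,\quad\cI_2=J_2\times(-I_2)\quad(d=3).
\]
Both index sets have the same size $n_\ell$, and
\begin{equation}\label{eq:n}
\ell^{d/2-4\eps}\lesssim n_\ell\le\ell^{d/2}.
\end{equation}
For $d=2$ we take $\cA=\cT$ and $q_0=0$. For $d=3$ we take $\cA$ and $q_0$ from Lemma \ref{lem:select} with $J=J_1\cup J_2$. In both cases $\cA\subset\cT$.

Let $M=(M_{\xi\eta})_{\xi\in\cI_1,\eta\in\cI_2}$ be a real matrix with $\|M\|\le1$. Write $\xi=m$, $\eta=-m'$ if $d=2$, and $\xi=(j,m)$, $\eta=(j',-m')$ if $d=3$. Define $q_M=\sum_{\xi,\eta}M_{\xi\eta}q_{\xi\eta}$, where
\begin{equation}\label{eq:q}
q_{\xi\eta}=2\cos\big((m+m')\theta\big)\times
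\begin{cases}
H_{(\ell+\frac12,m),(\ell+\frac12,m')}(t),&d=2,\\[2pt]
H_{(\ell+1,j+\frac12),(\ell+1,j'+\frac12)}(t)\;H_{(j+\frac12,m),(j'+\frac12,m')}(t'),&d=3.
\end{cases}
\end{equation}
All these pairs are regular. The ratio $\mu/\nu$ is $\sigma_1+o(1)$ in the first pair of each grating and $\sigma_2+o(1)$ in the second. The coordinates are smooth on the support of $q_M$, so \eqref{eq:gamma} and \eqref{eq:n} give
\begin{equation}\label{eq:qbound}
\|\partial^\beta q_M\|_{L^\infty}\lesssim\ell^{7+|\beta|}.
\end{equation}

\begin{lemma}[Absence of cross talk]\label{lem:cross}
Up to negligible errors,
\[
\Pi q_M\varphi_\xi=\sum_{\eta\in\cI_2}M_{\xi\eta}\varphi_\eta\quad(\xi\in\cI_1),\qquad
\Pi q_M\varphi_\eta=\sum_{\xi\in\cI_1}M_{\xi\eta}\varphi_\xi\quad(\eta\in\cI_2).
\]
For $d=2$ we also have $\Pi'q_MP=0$.
\end{lemma}

\begin{proof}
Fix $\xi,\eta$. We consider the matrix element of $q_{\xi\eta}$ between a mode indexed by $\cI_1\cup\cI_2$ and any mode in $\cA$. It is a product of one-dimensional integrals, each of size $O(\ell^2)$, and it equals $1$ for the pair $\{\xi,\eta\}$. It suffices to find a negligible factor for every other pair.

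\emph{The radial factor for $d=3$.} Write $S_j$ for the phase of $(\ell+1,j+\frac12)$. Let $\hat\jmath,\hat\jmath'\in J_1\cup J_2$ be the indices of the two modes. By \eqref{eq:wkb}, the integral in $t$ is a sum of integrals as in \eqref{eq:nonstat} and their conjugates, with
\[
\Psi=S_j+S_{j'}\pm S_{\hat\jmath}\pm S_{\hat\jmath'} .
\]
Put $p_i=(1-\sigma_i^2\sec^2t)^{1/2}$. The functions $p_1$, $p_2$ and $p_1-p_2$ are bounded away from zero on $[-t_0,t_0]$. Hence $|\Psi'|\gtrsim\ell$, unless both signs are negative and, after relabeling, $\hat\jmath\in J_1$ and $\hat\jmath'\in J_2$. In that case let $\Delta=|j-\hat\jmath|+|j'-\hat\jmath'|$. We have $\partial_jS_j'\simeq-1$ and $\partial_jS_j^{(i)}=O(1)$. If $j'\ne\hat\jmath'$, then $|j'-\hat\jmath'|\ge D^2w\ge D|j-\hat\jmath|$, so the two differences cannot cancel. Thus $|\Psi'|\simeq\Delta$ and $|\Psi^{(i)}|\lesssim\Delta$, where $\Delta=0$ or $\Delta\ge D$. The factor is negligible unless $\{\hat\jmath,\hat\jmath'\}=\{j,j'\}$, which we now assume. For $d=2$, read $j=j'=\ell$ below.

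\emph{The azimuthal factor.} Let $\bar m=m+m'$, so that $\bar m>\ell$. The integral in $\theta$ vanishes unless the two orders are $\hat m>0$ and $\hat m-\bar m<0$ for some $\hat m$. One of the modes is indexed by $\cI_1\cup\cI_2$. Hence the positive order goes with $j$ and the negative order with $j'$. Moreover $\hat m\in I_1$ or $\bar m-\hat m\in I_2$. In both cases $\hat m-m\in D\mathbb{Z}$ and $\hat m-m=o(\ell)$.

\emph{The remaining factor.} Set $\Xi_\mu=S_{(j+1/2,\mu)}+S_{(j'+1/2,\bar m-\mu)}$. Every phase in this integral has derivative of size $\ell$, except for $\pm(\Xi_m-\Xi_{\hat m})$. For $\mu$ between $m$ and $\hat m$,
\[
\partial_\mu\Xi_\mu'(t)=\sec^2t\,\Big[(\sigma_2^{-2}-\sec^2t)^{-1/2}-(\sigma_1^{-2}-\sec^2t)^{-1/2}\Big]+o(1)\simeq1,
\]
and $\partial_\mu\Xi_\mu^{(i)}=O(1)$. Thus \eqref{eq:nonstat} applies with $\Delta=|m-\hat m|$, unless $\hat m=m$. This proves the first assertion.

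For $d=2$ we have $\bar m>(2-\eps_0)\ell$. Two orders in $[-\ell,\ell]$ that differ by $\bar m$ both have modulus larger than $(1-\eps_0)\ell$. This proves the second assertion.
\end{proof}

\subsection{The medium and the source}

Fix $s\ge1$ and $r\ge0$, and suppose $\|M^{-1}\|\le\kappa:=n_\ell^r$. For $\lambda\in[1,2]$, define $\rho$ by \eqref{eq:rho} with
\begin{equation}\label{eq:Q}
K=k^{10+2r},\qquad\delta=K^{-32}k^{-s},\qquad Q=\ell\kappa\,q_M+\lambda+2K^{10}q_0 .
\end{equation}
The shift $\lambda$ will make $G_1$ invertible on the unused modes of $\cA$.

For $\xi\in\cI_1$, let $\psi(t)$ be the first of the functions $\psi_{\nu,\mu}$ in the formula \eqref{eq:basis} for $\varphi_\xi$. Let $F_\xi$ be obtained from $\varphi_\xi$ by replacing $\psi(t)$ with $\chi(\ell t)/\int\chi(\ell\vartheta)\psi(\vartheta)\,d\vartheta$. By Lemma \ref{lem:wkb}, the denominator has modulus $\gtrsim\ell^{-2}$. The function $F_\xi$ is supported in a thin shell around $|x|=1$. Distinct modes have orthogonal angular factors, so $PF_\xi=\varphi_\xi$. For a real vector $b=(b_\xi)$, put
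\begin{equation}\label{eq:f}
f=\rho_0F,\qquad F=\delta\ell\kappa\sum_{\xi\in\cI_1}b_\xi F_\xi .
\end{equation}

\begin{theorem}[Realization of a dense system]\label{thm:real}
Fix $N\ge s\ge1$, $r\ge0$ and $\eps\in(0,\frac18)$, and let $\tau=s+360(1+r)$. Let $\ell$ be large and even, and let $M$ be real of order $n_\ell$, with $\|M\|\le1$ and $\|M^{-1}\|\le n_\ell^r$. Then the following holds for all $\lambda\in[1,2]$ outside a set of measure $O(\ell^{-1})$. For every $b$ with $|b|_\infty=1$, the problem given by \eqref{eq:k}, \eqref{eq:Q} and \eqref{eq:f} is $(s,\tau,N)$-admissible, $\|\rho-\rho_0\|_{C^s(\overline\Omega)}\le k^{-1}$, and
\begin{equation}\label{eq:real}
\Big\|u-\sum_{\eta\in\cI_2}x_\eta\varphi_\eta\Big\|\lesssim\ell^{-1}|x|,\qquad x=M^{-1}b .
\end{equation}
\end{theorem}

\begin{proof}
We first check \eqref{eq:hyp}. By \eqref{eq:qbound} and Lemma \ref{lem:select}, both $\ell\kappa q_M+\lambda$ and $q_0$ are bounded by $K$. Hence $\|Q\|_{L^\infty}\le K^{12}$. Since $\Pi q_0\Pi=0$, we have $G_1=\ell\kappa\Pi q_M\Pi+\lambda I$. This Hermitian matrix has order $O(\ell^2)$. Therefore $\|G_1^{-1}\|\le\ell^3$ outside a set of $\lambda$ of measure $O(\ell^{-1})$. If $d=2$, Lemma \ref{lem:cross} gives $G_2=\lambda I$ and $G_{21}=0$. If $d=3$, Lemma \ref{lem:select} gives $G_2\ge K^{10}I$ and $\|G_{21}\|\le K$. Thus \eqref{eq:hyp} holds.

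Let $g=\ell\kappa\sum b_\xi\varphi_\xi$ and $y=G_1^{-1}g$. By Lemma \ref{lem:cross}, the span of the row and column modes is invariant under $G_1$ up to a negligible error. On it, $G_1$ acts as
\[
\ell\kappa\widehat M+\lambda I,\qquad\widehat M=\begin{pmatrix}0&M\\M^T&0\end{pmatrix},\qquad
\|(\ell\kappa\widehat M+\lambda I)^{-1}\|\le\frac1{\ell-2}.
\]
The matrix $\ell\kappa\widehat M$ maps $(0,x)$ to the coefficient vector of $g$. Hence $\|y-\sum x_\eta\varphi_\eta\|\lesssim\ell^{-1}|x|$. Also $|x|\ge|b|\ge1$, $PF=\delta g$ and $\|F\|\le\delta K$. Now \eqref{eq:real} follows from \eqref{eq:close}, and it implies $\|u\|\ge\frac12$.

Proposition \ref{prop:red} bounds the solution operator by $O(K^{35}k^s)\le k^\tau$. Finally, \eqref{eq:qbound} and Bernstein's inequality for polynomials on the sphere give
\[
\|\partial^\beta(\rho-\rho_0)\|_{L^\infty(\Omega)}+\|\partial^\beta f\|_{L^\infty(\Omega)}\lesssim\delta K^{12}k^{|\beta|}=K^{-20}k^{|\beta|-s}.
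\]
This proves the remaining bounds.
\end{proof}

\section{Complexity analysis}\label{sec:cost}

Evaluating $q_M$ term by term at $k^d$ points would cost about $k^{2d}$ operations. We first reduce this cost to $k^{d+O(\eps)}$. Then we prove the main theorem and apply it to coarse problems. In this section, \emph{computing} a quantity means computing it with error $\ell^{-N}$, for an arbitrary fixed $N$. Constants in exponents written as $O(\eps)$ do not depend on $N$.

\subsection{Cost of the encoding}

We use the nonuniform fast Fourier transform \cite{DR}. It evaluates a sum $\sum_ac_ae^{\ii\omega_ay}$ of at most $X$ terms at $Y$ points, with $\max|\omega_a|\max|y|\lesssim X$, to accuracy $\ell^{-N}\sum|c_a|$ in $(X+Y)(\log\ell)^{O(1)}$ operations. Here $X,Y\le\ell^{O(1)}$. The next lemma is a variant of the parabolic partitions used for Fourier integral operators \cite{CDY}.

\begin{lemma}[Fast summation]\label{lem:sum}
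Let $a$ and $b$ each take $O(\ell^{1/2+\eps})$ values, and let $|z_{ab}|\lesssim\ell^{-1/2-\eps}$ and $|c_{ab}|\le\ell^{O(1)}$. Let the real functions $\Psi_b(z,t)$ have uniformly bounded derivatives near $\{0\}\times[-t_0,t_0]$, each computable at a point at polylogarithmic cost. Then
\[
\sum_{a,b}c_{ab}\,e^{\ii\ell\Psi_b(z_{ab},t)}
\]
can be computed at $O(\ell^{1+\eps})$ points of $[-t_0,t_0]$ in $\ell^{1+O(\eps)}$ operations.
\end{lemma}

\begin{proof}
Divide $[-t_0,t_0]$ into intervals of length about $\ell^{-1/2-\eps}$ with centers $t_i$, and write $t=t_i+y$. Then
\[
e^{\ii\ell\Psi_b(z,t)}=e^{\ii\ell\Psi_b(0,t_i)}\,e^{\ii\ell z\partial_z\Psi_b(0,t_i)}\,e^{\ii\ell y\partial_t\Psi_b(0,t_i)}\,R_{bi}(\sqrt\ell z,\sqrt\ell y),
\]
where $R_{bi}$ has uniformly bounded derivatives on the unit ball. Its arguments are $O(\ell^{-\eps})$, so we may replace it by a Taylor polynomial of fixed degree. We treat each monomial separately. For each $b$, one nonuniform transform computes the sums over $a$ for all $i$. For each $i$, a second transform computes the sums over $b$ at all points of the $i$th interval. There are $O(\ell^{1/2+\eps})$ transforms, each with $X\lesssim\ell^{1/2+\eps}$, and $O(\ell^{1+2\eps})$ targets in total.
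\end{proof}

\begin{lemma}\label{lem:cost}
Given $M$, $\lambda$ and $b$, a preparation of $\ell^{d+O(\eps)}$ operations allows each point value of $\rho$ and $f$ to be computed at polylogarithmic cost. Moreover, given $O(\ell^{d-1+\eps})$ points $X_i\in\mathbb{S}^d$ and weights $|v_i|\le1$, all sums $\sum_iv_i\overline{\varphi_\eta(X_i)}$, $\eta\in\cI_2$, can be computed in $\ell^{d+O(\eps)}$ operations.
\end{lemma}

\begin{proof}
We use tensor grids of width $\ell^{-1-\eps}$ in the angles. The derivatives of order $i$ of each function below are $O(\ell^{C+i})$ with $C$ fixed. Hence local interpolation of fixed high degree computes point values from a table. The modes are trigonometric polynomials of degree at most $\ell$ in each angle. Their one-dimensional factors are tabulated in $\ell^{d+O(\eps)}$ operations by the three-term recurrences for Legendre and Gegenbauer functions.

\emph{Normalizations.} The amplitudes $A_e$ arise from finitely many differentiations and integrations of explicit functions analytic in $|t|<2t_0$. They and the phases can be computed from power series with $O(\log\ell)$ terms. The integrand in \eqref{eq:gamma} does not oscillate, so the trapezoidal rule with $\ell^\eps$ nodes suffices. All $O(n_\ell^2)$ numbers $\gamma_{e,e'}$ therefore cost $\ell^{d+O(\eps)}$.

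\emph{The function $q_M$.} Fix $\bar m=m+m'$, and also $j,j'$ if $d=3$. There are $O(\ell^{d-1})$ such choices. The sum over $m$ of the last gratings in \eqref{eq:q} has the form $\chi\operatorname{Re}\sum_mc_me^{\ii\Xi_m}$. Split the range of $m$ into intervals of length $\ell^{1/2-\eps}$ with centers $\mu_b$. Lemma \ref{lem:sum} applies with $\Psi_b(z,t)=\ell^{-1}\Xi_{\mu_b+\ell z}(t)$. For $d=3$ it remains to sum over $(j,j')$, for each $\bar m$ and each grid value of $t'$. These are $O(\ell^{2+\eps})$ further applications of the lemma, with
\[
\Psi_{j'}(z,t)=\ell^{-1}\big(S_{j_1+\ell z}(t)+S_{j'}(t)\big),\qquad 0\le z=(j-j_1)/\ell\le Dw/\ell\le\ell^{-1/2-\eps}.
\]
Fourier transforms in $\theta$ complete the table, at a total cost of $\ell^{d+O(\eps)}$. The function $q_0$ is covered by Lemma \ref{lem:select}.

\emph{The source.} The function $F$ is an explicit function of $t$ times a combination of $n_\ell$ spherical harmonics on $\mathbb{S}^{d-1}$. If $d=3$, we sum over $j$ directly for each $m$ and each grid value of $t'$. Fourier transforms in $\theta$ then tabulate the combination.

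\emph{The sums over points.} For $d=2$, direct summation costs $\ell^{2+O(\eps)}$. For $d=3$, fix $j'\in J_2$ and absorb the radial factor into the weights. Replace the angular factor by its local interpolant, which moves the weights to the grid on $\mathbb{S}^2$. A Fourier transform in $\theta$ and a direct sum in $t'$ give the sums for all $m'$ in $\ell^{2+O(\eps)}$ operations. There are at most $\ell^{1/2}$ values of $j'$.
\end{proof}

\subsection{From Helmholtz solvers to dense solvers}

\begin{theorem}\label{thm:main}
Let $d\in\{2,3\}$, and let $\Omega$ be bounded, convex and open, containing the closed unit ball. Let $s\ge1$, $r\ge0$ and $\tau=s+360(1+r)$. Suppose that an $(s,\tau)$-solver with exponent $\alpha\ge d$ exists. Then, for all $\eps,C>0$, there is a randomized algorithm with the following property. Given $b\in\mathbb{R}^n$ and $M\in\mathbb{R}^{n\times n}$ with $\|M\|\le1$ and $\|M^{-1}\|\le n^r$, it uses
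\[
O\big(n^{2\alpha/d+\eps}\big)
\]
operations and, with probability $1-o(1)$, returns $M^{-1}b$ with relative error at most $n^{-C}$.
\end{theorem}

\begin{proof}
It suffices to obtain the exponent $2\alpha/d+O(\eps)$ for small $\eps$. Take the least even $\ell$ with $n_\ell\ge n$. Pad $M$ with an identity block and $b$ with zeros. By \eqref{eq:n}, $\ell\lesssim n^{2/d+O(\eps)}$. Draw $\lambda$ uniformly from $[1,2]$. With probability $1-O(\ell^{-1})$, Theorem \ref{thm:real} applies to all right-hand sides, with the value of $N$ required by the solver.

Scale $b\ne0$ to $|b|_\infty=1$ and run the solver, answering its requests by Lemma \ref{lem:cost}. This costs $\ell^{\alpha+O(\eps)}$. Let $x=M^{-1}b$ and $\tilde x_\eta=\langle\tilde u,\varphi_\eta\rangle$. By \eqref{eq:real} and Bessel's inequality,
\[
|\tilde x-x|\le\big(\tfrac12+O(\ell^{-1})\big)|x|,\qquad\|\tilde u\|\le2|x|.
\]
To estimate $\tilde x$, draw $Y=\lceil\ell^{d-1+\eps}\rceil$ independent uniform points $X_i\in\mathbb{S}^d$, and form
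\[
\hat x_\eta=\frac{|\mathbb{S}^d|}{Y}\sum_{i=1}^Y\tilde u(X_i)\overline{\varphi_\eta(X_i)} .
\]
This estimator is unbiased. The addition theorem gives $\sum_\eta|\varphi_\eta|^2\le\dim\cH/|\mathbb{S}^d|$, and hence
\[
\mathbb{E}|\hat x-\tilde x|^2\le Y^{-1}\dim\cH\,\|\tilde u\|^2\lesssim\ell^{-\eps}|x|^2 .
\]
By Markov's inequality, $\max_i|\tilde u(X_i)|\le\ell^2|x|$ with probability $1-O(\ell^{-1})$. After rescaling the weights, Lemma \ref{lem:cost} therefore computes $\hat x$ with error $o(|x|)$. With probability $1-O(\ell^{-\eps})$, the real part of the result differs from $x$ by at most $\frac34|x|$.

We repeat the procedure with the residual as right-hand side and with new sample points. Each residual costs $O(n_\ell^2)$ operations, and each successful step reduces the error by the factor $\frac34$. Thus $O(\log n)$ steps suffice, and all of them succeed with probability $1-o(1)$.
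\end{proof}

\subsection{Consequences for coarse problems}

Now let $\Omega$ be a ball. Let $V_h\subset V$ be the finite element space of degree $p$ on a quasi-uniform, exactly fitted curved mesh of width $h\simeq k^{-1-\eps}$. Then $\dim V_h\simeq k^{d(1+\eps)}$. With $\|v\|_{i,k}=\sum_{j\le i}k^{-j}|v|_{H^j(\Omega)}$, the standard approximation property \cite{Ber} gives
\begin{equation}\label{eq:approx}
\inf_{v_h\in V_h}\|v-v_h\|_V\lesssim k(kh)^i\|v\|_{i+1,k},\qquad1\le i\le p .
\end{equation}
Let $A:V_h\to V_h'$ be the Galerkin operator. The following lemma uses the splitting technique of \cite{CN}. We include the argument because $\rho$ depends on $k$.

\begin{lemma}\label{lem:fem}
Given $\tau$ and $\eps$, let $p$ and then $N$ be sufficiently large. For every $(s,\tau,N)$-admissible problem, $\|A^{-1}\|$ is polynomially bounded and the Galerkin solution satisfies $\|u-u_h\|_V=o(\|u\|)$. The system can be assembled, with the same conclusion, in $k^{d+O(\eps)}$ operations.
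\end{lemma}

\begin{proof}
Let $T$ be the solution operator of $-\Delta+k^2$ with the boundary condition in \eqref{eq:helm}. Coercivity and Neumann regularity give $k^2\|Tg\|_{i+2,k}\lesssim\|g\|_{i,k}$, by induction on $i$. By admissibility, $U=k^2T(1+\rho)$ gains two derivatives in these norms for $i\le N$. The solution of \eqref{eq:helm} with source $g$ satisfies $z=Tg+Uz$, and so
\[
z=\sum_{i<p}U^iTg+U^pz .
\]
The sum is $O(k^{-2}\|g\|)$ in $\|\cdot\|_{2,k}$, and the last term is $O(k^\tau\|g\|)$ in $\|\cdot\|_{p+1,k}$. By \eqref{eq:approx},
\[
k\inf_{z_h\in V_h}\|z-z_h\|_V\lesssim\big(kh+k^{\tau+2}(kh)^p\big)\|g\|=o(\|g\|).
\]
The adjoint problem is the complex conjugate of \eqref{eq:helm}. Hence the Schatz duality argument gives quasi-optimality and a polynomial bound for $A^{-1}$. For $g=f$, the same expansion gives $\|u\|_{p+1,k}\lesssim k^\tau$. Thus $\|u-u_h\|_V\lesssim k^{\tau+1-\eps p}=o(k^{-\tau})$. Finally, quadrature with a fixed number of nodes per element perturbs the system by an arbitrarily high power of $kh$.
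\end{proof}

\begin{corollary}\label{cor:coarse}
Let $\Omega$ be a ball, and let $s,r,\tau$ be as in Theorem \ref{thm:main}.
\begin{enumerate}
\item If $d=2$, there are $(s,\tau)$-solvers with every exponent larger than $\omega$. A solver with exponent less than $\omega$ would solve the dense systems of Theorem \ref{thm:main} with an exponent less than $\omega$.
\item Let $d\in\{2,3\}$ and $\alpha\ge d$. For each small $\eps>0$, let $B$ be a hybrid Schwarz preconditioner on $V_h$, with finitely overlapping subdomains of diameter $\simeq k^{-1}$ and an edge multiscale coarse space of any level resolved by $V_h$. Suppose that, for some $N$ and all $(s,\tau,N)$-admissible problems, $\|I-BA\|\le\frac12$ in the $V$-norm, with a coarse solver whose set-up and application cost $k^{\alpha+O(\eps)}$. Then the conclusion of Theorem \ref{thm:main} holds.
\end{enumerate}
\end{corollary}

\begin{proof}
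For $d=2$, the normal equations of the Galerkin system are positive definite and have the separators of a planar mesh. Nested dissection with fast matrix multiplication \cite{LRT} solves them in $k^{\omega+O(\eps)}$ operations. Lemma \ref{lem:fem} and Theorem \ref{thm:main} give the first part.

In the second part there are $O(k^d)$ subdomains with $O(k^{d\eps})$ unknowns each. The coarse basis functions are solutions of local problems, multiplied by a partition of unity. Hence the local factorizations, the coarse basis, the coarse matrix and each one-level step cost $k^{d+O(\eps)}$. After $O(\log k)$ iterations, the algebraic error is $o(\|u\|)$. By Lemma \ref{lem:fem}, we obtain an $(s,\tau)$-solver with exponent $\alpha+O(\eps)$.
\end{proof}

\begin{remark}
The second part uses only that the coarse space is computed locally. It applies equally to local spectral coarse spaces. With $\alpha=d$, it says that a robust two-level method for this class with a nearly linear coarse solver would solve all dense systems of condition number at most $n^r$ in $O(n^{2+\eps})$ operations.
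\end{remark}

\section{Conclusion}

We have shown that a perturbation of one analytic lens, vanishing in any prescribed $C^s$ norm, can carry an arbitrary polynomially conditioned matrix with almost $k^d$ entries, in two and three dimensions. Unless such systems can be solved in nearly quadratic time, finite smoothness and polynomial stability do not suffice for a Helmholtz solver of nearly linear cost. For heterogeneous media under these hypotheses, this is a conditional negative answer to the question on scalable coarse solvers in \cite{FGLW}, with scalability measured by total work.

The reduction uses trapping, resonant wavenumbers and a medium that changes with $k$. It gives no lower bound for a fixed $C^\infty$ medium. We have not optimized the additive constant in $\tau=s+O(1)$. In three dimensions, a gap remains between the conditional lower exponent $3\omega/2$ and the exponent $2\omega$ of nested dissection.

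\end{document}
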